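# Cruise and Stall of the Explicit Reference Governor with a Constant Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the Explicit Reference Governor moves the applied reference during a long straight maneuver, when the bound on the Lyapunov function is constant and no feedforward term is used. For linear systems with a strict quadratic Lyapunov function, the governed system is shown to descend a logarithmic barrier function. As a result, for every gain $\kappa$ the speed converges to an explicit value $v_\kappa$ that increases with $\kappa$. The travel time from rest is determined up to a constant independent of gain and distance. A similar barrier exists for robotic manipulators moving along a cyclic coordinate. For every smooth squared norm in dimension at least three that is not quadratic, the conclusion fails on some linear system. Once a weakly coupled and lightly damped mode is appended, and its energy is added to the Lyapunov function, the speed settles near $\min\{v_\kappa,c/\kappa\}$ for a constant $c$. Raising the gain, or enlarging the safe set, can then slow the governor by an arbitrarily large factor.

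## I. Introduction

Reference governors enforce constraints on a stabilized plant by filtering its reference. Most of them solve an optimization problem online, see the survey [2]. The Explicit Reference Governor (E-RG) of Garone and Nicotra [1] avoids this step. It converts the constraints into a bound $V\le\Gamma$ on a Lyapunov function and moves the reference at the speed $\kappa(\Gamma-V)$, plus an optional feedforward term.

The scheme has since grown into a general framework [3], and related laws are used for path following [4]. Recent work connects its safety margins with control barrier functions [5], [6] and proves exponential convergence in attitude control [7]. These analyses show that the constraints hold and that the target is reached. They do not determine the speed along the way.

Tuning therefore relies on two rules of thumb. The first is to use a large gain: it is observed numerically in [1] that the feedforward term then becomes negligible. The second is to use a large safe set, as in the volume maximization of [8]. The second rule is not always borne out. In one test of [9], a prediction-based margin performed worse than a Lyapunov-based one, which the authors attributed to a larger initial transient.

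In this paper, we ask whether the E-RG settles to a constant speed, and whether a higher gain makes it faster. Neither is obvious, because $\kappa(\Gamma-V)$ closes a nonlinear high-gain loop around the plant. The threshold $\Gamma$ is taken to be constant throughout. For linear systems with a strict quadratic $V$, both answers will be shown to be positive, and the travel time will be computed (Proposition 1). For other convex $V$, the loop can feed energy into a weak resonance, and the resulting speed will be computed as well (Theorem 2). In dimension at least three, quadratic forms are the only smooth squared norms immune to this effect (Theorem 3).

Several classical ideas are used. The barrier function builds on the energy-momentum method [10] and on the dissipation inequality of counterclockwise systems [11]. The stall resembles the Sommerfeld effect, in which a motor of limited power is held back by a vibration that it excites [12], and is analyzed by averaging [13]. The last step uses the Birkhoff–James–Day characterization of Euclidean norms [14]. A related link between Hilbert space structure and inverses of accretive relations is due to Gripenberg [15].

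## II. System Description and Problem Statement

Consider a pre-compensated system with state $x$, applied reference $g$ and steady state $x_g$. Given a constant target $r$, the E-RG moves the reference along the line
$$g(t)=g(0)+s(t)\hat\rho,\qquad \dot s=\gamma,\qquad s(0)=0,$$
where $\hat\rho$ is the unit vector pointing to $r$. It is assumed that the error $e=x-x_g\in\mathbb R^n$ obeys
$$\dot e=F(e,\gamma) \tag{1}$$
and that the constraints are enforced through $V(e)\le\Gamma$, with $\Gamma>0$ constant. The functions $F$ and $V$ are of class $C^1$, and the set $\Omega=\{e:V(e)<\Gamma\}$ is bounded. The system *starts from rest* if $e(0)=0$.

Constant thresholds arise from limits on the tracking error, the velocity or the feedback effort. Instances in [1] are the input constraints of both numerical examples and the angle constraint of the pendulum experiment.

Without the feedforward term, and until $g$ enters the small smoothing neighborhood of $r$, the law of [1] reduces to
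$$\gamma=\kappa\,(\Gamma-V(e)),\qquad \kappa>0. \tag{2}$$
System (1)–(2) does not involve the distance to $r$. Its behavior for large $t$ therefore describes long maneuvers.

**Problem 1.** Given (1)–(2) with $e(0)\in\Omega$, determine:

- whether the speed $\gamma(t)$ converges, and to which value;
- whether its long-run value increases with $\kappa$.

## III. A General Barrier-Based Convergence Result

The function $V$ need not decrease while the reference moves. In many systems, however, a correction proportional to the speed restores the decrease. A $C^1$ function $J(e)$ will be called a *momentum* if
$$D(e,\gamma):=-\big(\nabla V(e)-\gamma\nabla J(e)\big)^TF(e,\gamma)\ge0\qquad\forall e,\ \forall\gamma\ge0. \tag{3}$$
This means that $V-\gamma J$ is nonincreasing whenever $\gamma$ is held constant. Under (2) the speed varies, but $\dot V/\gamma$ is an exact derivative. This suggests the function
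$$\Phi(e)=-\frac1\kappa\log\big(\Gamma-V(e)\big)-J(e). \tag{4}$$

**Theorem 1.** *Let (1) admit a momentum $J$. For any $\kappa>0$ and $e(0)\in\Omega$, the solution of (1)–(2) exists for all $t\ge0$ and:*

*a) $\dot\Phi=-D/\gamma\le0$;*

*b) $\gamma(t)\ge\gamma(0)\exp\big(-\kappa(\sup_\Omega J-\inf_\Omega J)\big)$;*

*c) $e(t)$ approaches the largest invariant subset of $\Omega$ on which $D=0$.*

*Proof.*

a) By (2), $\nabla\Phi=(\nabla V-\gamma\nabla J)/\gamma$ on $\Omega$. The identity follows from (3) as long as $e\in\Omega$.

b) The inequality $\Phi(e(t))\le\Phi(e(0))$ reads $\log\gamma(t)\ge\log\gamma(0)-\kappa\big(J(e(t))-J(e(0))\big)$. Hence the solution stays in a compact subset of $\Omega$ and exists for all times.

c) This is LaSalle's theorem applied to $\Phi$. $\square$

## IV. Linear Systems

Consider $\dot x=Ax+Bg$ with $A$ Hurwitz. Since $x_g=-A^{-1}Bg$, equation (1) becomes
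$$\dot e=A(e-\gamma w),\qquad w=-A^{-2}B\hat\rho. \tag{5}$$
It is assumed that $w\neq0$. Every such pair $(A,w)$ occurs, with a scalar reference and $B=-A^2w$.

If $V$ is the square of a norm, the only equilibrium of (2), (5) in $\bar\Omega$ is the *cruise state* $v_\kappa w$, where $v_\kappa$ is the positive root of
$$V(w)\,v_\kappa^2+v_\kappa/\kappa=\Gamma. \tag{6}$$
This root increases strictly with $\kappa$ and tends to $\bar v=\sqrt{\Gamma/V(w)}$.

**Proposition 1.** *Let $V=e^TPe$ with $P>0$ and $Q=-(A^TP+PA)>0$. Let $\alpha>0$ satisfy $Q\ge2\alpha P$. Then, for every $\kappa>0$:*

*a) every solution of (2), (5) starting in $\Omega$ satisfies $e(t)\to v_\kappa w$ and $\gamma(t)\to v_\kappa$;*

*b) starting from rest,*
$$v_\kappa\Big(t-\frac{3}{2\alpha}\Big)\le s(t)\le v_\kappa\Big(t+\frac1\alpha\Big)\qquad\forall t\ge0;$$

*c) any locally integrable speed $\gamma(\cdot)$ that keeps $V\le\Gamma$, starting from rest, gives $s(t)\le\bar v\,(t+1/\alpha)$.*

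*Proof.* Write $\langle x,y\rangle=x^TPy$, $\|x\|^2=\langle x,x\rangle$, $v=v_\kappa$ and $z=e-\gamma w$. The inequality $\alpha\|x\|^2\le-\langle x,Ax\rangle$ implies $\|A^{-1}x\|\le\|x\|/\alpha$. Since $\dot e=Az$, any motion from rest with $V\le\Gamma$ satisfies
$$\Big\|\int_0^tz\,dt\Big\|=\|A^{-1}e(t)\|\le\sqrt\Gamma/\alpha. \tag{7}$$

a) The choice $J=2\langle w,e\rangle$ gives $D=-2\langle z,Az\rangle=z^TQz$. In $\Omega$ this vanishes only at $e=vw$, so Theorem 1 applies.

b) Let $\theta=\bar v/v\ge1$ and
$$m=\Gamma/v^2+\|w\|^2=(1+\theta^2)\|w\|^2=1/(\kappa v)+2\|w\|^2.$$
We claim that
$$2\langle w,z\rangle\le m\,(v-\gamma)\le2\langle w,z\rangle+\|z\|^2/\gamma. \tag{8}$$
The left inequality follows from (6) and
$$\Gamma-\gamma/\kappa=\|e\|^2\ge2v\langle w,e\rangle-v^2\|w\|^2.$$
For the right one, expand $\|e\|^2=\|z+\gamma w\|^2$ and divide by $\gamma$:
$$\Gamma/\gamma-1/\kappa-\gamma\|w\|^2=2\langle w,z\rangle+\|z\|^2/\gamma.$$
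The left side is convex in $\gamma>0$, vanishes at $v$, and has slope $-m$ there. This proves (8).

Next, $\Phi$ is convex and its gradient vanishes at $vw$. Theorem 1 a) therefore gives
$$2\alpha\int_0^\infty\frac{\|z\|^2}{\gamma}\,dt\le\Phi(0)-\Phi(vw)\le2v\|w\|^2.$$
Integrating (8), and using (7) with $\sqrt\Gamma=\theta v\|w\|$, yields
$$-\frac{2\theta}{1+\theta^2}\,\frac v\alpha\le vt-s(t)\le\frac{1+2\theta}{1+\theta^2}\,\frac v\alpha.$$
For $\theta\ge1$, the two coefficients of $v/\alpha$ have magnitude at most $1$ and $3/2$, respectively.

c) Since $s(t)w=\int_0^t(e-z)\,dt$, inequality (7) gives $s(t)\|w\|\le\sqrt\Gamma\,(t+1/\alpha)$. $\square$

**Remark 1.** The time $T$ needed to cover a distance $\ell$ from rest satisfies
$$-\frac1\alpha\le T-\frac{\ell}{v_\kappa}\le\frac{3}{2\alpha}.$$
Moreover, (6) implies $1/v_\kappa\le1/\bar v+1/(\kappa\Gamma)$. Hence no governor that follows the same line and respects $V\le\Gamma$ can save more time than
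$$\frac{\ell}{\kappa\Gamma}+\frac{5}{2\alpha}.$$
This bounds the benefit of any feedforward term, and quantifies the observation made in [1].

**Remark 2.** The cruise states minimize (4). They form the central path of the problem of maximizing $J$ subject to $V\le\Gamma$, with $\kappa$ as the interior-point parameter.

## V. Robotic Systems

Theorem 1 also applies to nonlinear plants. Consider a manipulator under PD control with gravity compensation, written in Lagrangian form as
$$\frac{d}{dt}\big(M(q)\dot q\big)-\frac12\nabla_q\big(\dot q^TM(q)\dot q\big)=-K_P\tilde q-K_D\dot q,\qquad\tilde q=q-g, \tag{9}$$
with $K_P,K_D>0$ and $M(q)$ smooth and uniformly positive definite. As in [1], let
$$V=\tfrac12\tilde q^TK_P\tilde q+\tfrac12\dot q^TM(q)\dot q.$$
The direction $\hat\rho$ is *cyclic* if $M(q+s\hat\rho)=M(q)$ for all $q$ and $s$. An example is the first joint of the planar arm in [1]. In this case, (9) has the form (1) with $e=(\tilde q,\dot q)$.

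**Proposition 2.** *Let $\hat\rho$ be cyclic. For every $\kappa>0$, every solution of (2), (9) starting in $\Omega$ approaches the set of steady motions, in which $\tilde q$ and $\gamma>0$ are constant and $\dot q=\gamma\hat\rho$. If this set is finite, $\gamma(t)$ converges.*

*Proof.* Let $J=\hat\rho^TM(q)\dot q-\hat\rho^TK_D\tilde q$. Multiplying (9) by $\hat\rho^T$ removes the gradient term, so that
$$\dot J=-\hat\rho^TK_P\tilde q-2\hat\rho^TK_D\dot q+\gamma\hat\rho^TK_D\hat\rho.$$
Since $\dot V=-\dot q^TK_D\dot q-\gamma\hat\rho^TK_P\tilde q$, it follows that
$$D=\gamma\dot J-\dot V=(\dot q-\gamma\hat\rho)^TK_D(\dot q-\gamma\hat\rho).$$
Along a solution with $D\equiv0$, one has $\dot q=\gamma\hat\rho$, so $\tilde q$ and $M(q)$ are constant. Equation (2) is then a quadratic equation in $\gamma$ with constant coefficients, so $\gamma$ is constant too. Theorem 1 c) and the connectedness of limit sets conclude the proof. $\square$

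## VI. Non-Quadratic Lyapunov Functions

This section returns to (5) and lets $V=\|\cdot\|^2$ be a *smooth squared norm*, meaning that $V$ is of class $C^2$ away from the origin. By homogeneity, $\nabla V$ is globally Lipschitz. Such a $V$ is lower-bounded by a quadratic form, and is thus covered by the design of [1]. It is assumed that $V$ is a strict Lyapunov function:
$$\nabla V(e)^TAe<0\qquad\forall e\ne0. \tag{10}$$
Since $\gamma=0$ on the boundary of $\Omega$, condition (10) makes $\Omega$ positively invariant. Define
$$\xi=\nabla V(w),\qquad L(k)=A(I+kw\xi^T).$$
The Jacobian of (2), (5) at the cruise state is $L(\kappa v_\kappa)$. The triple $(A,w,V)$ will be called *regular* if $L(k)$ is Hurwitz for all $k>0$ and, for all $\kappa,\Gamma>0$, every solution starting in $\Omega$ tends to the cruise state.

### A. Second Order Systems

**Proposition 3.** *If $w$ lies in a two-dimensional $A$-invariant subspace $\Pi$, then $(A,w,V)$ is regular. In particular, this holds whenever $n=2$.*

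*Proof.* On $\Pi$, the matrix $L(k)$ has trace $\operatorname{tr}A|_\Pi+k\xi^TAw<0$ and determinant $(1+2kV(w))\det A|_\Pi>0$. On the quotient $\mathbb R^n/\Pi$ it acts as $A$. Hence it is Hurwitz.

The component of $e$ in $\mathbb R^n/\Pi$ tends to zero, so every limit set lies in $\Pi\cap\bar\Omega$. On the convex region $\Pi\cap\Omega$, the planar divergence satisfies
$$\operatorname{div}\frac{A(e-\gamma w)}{\gamma}=\frac{\operatorname{tr}A|_\Pi}{\gamma}+\frac{\kappa\,\nabla V(e)^TAe}{\gamma^2}<0.$$
By Dulac's criterion, this region contains no periodic orbit. By (10), no periodic orbit in $\bar\Omega$ touches the boundary. The Poincaré–Bendixson theorem then shows that every limit set contains the cruise state. As this state is asymptotically stable, the solution converges to it. $\square$

### B. Effect of a Weak Resonance

Append to (5) one oscillatory mode $\eta\in\mathbb C\cong\mathbb R^2$, and add its energy to the Lyapunov function:
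$$\dot e=A(e-\gamma w),\qquad\dot\eta=\mu(\eta-\varepsilon\gamma),\qquad\gamma=\kappa\big(\Gamma-V(e)-|\eta|^2\big). \tag{11}$$
Here $\mu=j\omega-\varepsilon^2\beta$ and $\omega,\beta,\varepsilon>0$. This is again a system of the form (2), (5), with the strict Lyapunov function $V(e)+|\eta|^2$. The symbol $v_\kappa$ still denotes the root of (6). Define
$$G=-\xi^T(j\omega I-A)^{-1}Aw.$$

If $\eta(0)=0$, the mode is excited only by the motion itself. Let $\gamma_0(t)$ be the speed of (2), (5) from the same $e(0)$, and set
$$Z(\omega)=\gamma_0(0)+\int_0^\infty\dot\gamma_0(t)\exp(-j\omega t)\,dt.$$
For a regular triple, $\dot\gamma_0$ decays exponentially, so $Z$ is analytic on $\mathbb R$. It tends to $\gamma_0(0)>0$ at infinity and thus has finitely many real zeros.

**Theorem 2.** *Let $(A,w,V)$ be regular. Fix $\kappa,\omega,\beta>0$ and an initial condition with $V(e(0))+|\eta(0)|^2<\Gamma$. If $\eta(0)=0$, assume $Z(\omega)\ne0$. Suppose that one of the following holds:*

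*a) $\operatorname{Im}G\le0$, in which case let $c=\infty$;*

*b) $\beta|G|^2<\omega\operatorname{Im}G$, in which case let $c$ be the unique positive solution of*
$$\beta\,|1/c+G|^2=\omega\operatorname{Im}G. \tag{12}$$

*Then the solution of (11) satisfies*
$$\lim_{\varepsilon\to0}\ \limsup_{t\to\infty}\Big|\gamma(t)-\min\Big\{v_\kappa,\frac c\kappa\Big\}\Big|=0.$$

*Proof.* For $0\le E<\Gamma$, let $u_\varepsilon(E)$ be the positive root of
$$(V(w)+\varepsilon^2)u^2+u/\kappa=\Gamma-E.$$
The function $u_0$ decreases from $v_\kappa$ to $0$. Define $E_*\in[0,\Gamma)$ by $u_0(E_*)=\min\{v_\kappa,c/\kappa\}$, and let
$$R(E)=\frac{\omega\operatorname{Im}G}{|1/(\kappa u_0(E))+G|^2}-\beta.$$
The denominator is nonzero because $L(k)$ is Hurwitz and $\det(j\omega I-L(k))=(1+kG)\det(j\omega I-A)$.

In case b), the convex quadratic $x\mapsto\beta|x+G|^2-\omega\operatorname{Im}G$ is negative at $0$, so it has exactly one positive root $1/c$. In both cases, therefore,
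$$R>0\ \text{ on }[0,E_*),\qquad R<0\ \text{ on }(E_*,\Gamma). \tag{13}$$
The proof shows that $\varepsilon^2R$ is, to leading order, the growth rate of the vibration.

*Step 1: Coordinates.* Fix $E_1$ with $\max\{|\eta(0)|^2,E_*\}<E_1<\Gamma$. Introduce $(d,\zeta)$ by
$$e=uw+d,\qquad\eta=\varepsilon u+\zeta,\qquad E=|\zeta|^2,\qquad u=u_\varepsilon(E),\qquad k=\kappa u.$$
For small $\varepsilon$, the map $\zeta\mapsto\eta$ is $C^1$-close to the identity on $E\le E_1$, so this is a change of coordinates. All variables are bounded, since $V(e)+|\eta|^2<\Gamma$. The estimates below hold for small $\varepsilon$ until $E$ first reaches $E_1$, with constants independent of $\varepsilon$ and $t$.

Let $\Delta=\gamma-u$. Substitution in (11) gives
$$\Delta=-k\xi^Td-2\varepsilon k\operatorname{Re}\zeta+O(|d|^2), \tag{14}$$
$$\dot d=Ad-Aw\Delta-\dot u\,w,\qquad\dot\zeta=\mu(\zeta-\varepsilon\Delta)-\varepsilon\dot u. \tag{15}$$
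Since $\dot u=u_\varepsilon'\dot E$, the last equation implies
$$(1+2\varepsilon u_\varepsilon'\operatorname{Re}\zeta)\,\dot E=-2\varepsilon^2\beta E-2\varepsilon\Delta\operatorname{Re}(\mu\bar\zeta).$$
Hence $\dot E$ and $\dot u$ are $O(\varepsilon|\zeta||d|+\varepsilon^2E)$, and
$$\dot d=L(k)d+2\varepsilon kAw\operatorname{Re}\zeta+O(|d|^2+\varepsilon^2E).$$
The forced response is removed by setting
$$p=2k\,(j\omega I-L(k))^{-1}Aw,\qquad z=d-\varepsilon\operatorname{Re}(p\zeta).$$
This leaves
$$\dot z=L(k)z+O\big(|z|^2+\varepsilon|z|+\varepsilon^2|\zeta|\big).$$

Let $X(k)>0$ solve $L^TX+XL=-I$, and let $N=(z^TXz)^{1/2}$. The gain $k$ ranges in a compact subset of $(0,\infty)$, and $\dot k=O(\varepsilon)$. Thus there are constants $\lambda,N_0,C>0$ such that, for almost all $t$,
$$\dot N\le-\lambda N+C\varepsilon^2|\zeta|\quad\text{if }N\le N_0, \tag{16}$$
$$|\dot\zeta-j\omega\zeta|\le C\big(\varepsilon N+\varepsilon^2|\zeta|\big). \tag{17}$$

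*Step 2: Initial transient.* For $\varepsilon=0$, the energy $E$ is constant. Regularity, applied with the threshold $\Gamma-E$, then gives $z\to0$. By continuous dependence, $N<N_0$ at some fixed time for all small $\varepsilon$. Inequality (16) then yields
$$N(t)=O\big(\exp(-\lambda t)+\varepsilon^2\big).$$
Let $t_\varepsilon=(3/\lambda)\log(1/\varepsilon)$. By (17), $|\zeta|=|\eta(0)|+O(\varepsilon)$ on $[0,t_\varepsilon]$, so $E<E_1$ on this interval. We claim that, for some constant $K$,
$$\zeta\ne0\quad\text{and}\quad N\le K\varepsilon^2|\zeta| \tag{18}$$
at $t=t_\varepsilon$. This is immediate if $\eta(0)\ne0$.

If $\eta(0)=0$, then $\zeta=O(\varepsilon)$ on $[0,t_\varepsilon]$, and (16) gives $N(t_\varepsilon)=O(\varepsilon^3)$. On the same interval, by (15),
$$\frac d{dt}\Big(\frac\zeta\varepsilon\exp(-j\omega t)\Big)=-j\omega\Delta\exp(-j\omega t)+O(\varepsilon^2).$$
Here $\Delta=O(\exp(-\lambda t)+\varepsilon^2)$. As $\varepsilon\to0$, one has $\Delta(t)\to\gamma_0(t)-v_\kappa$ for each $t$, and $\zeta(0)/\varepsilon\to-v_\kappa$. Dominated convergence and an integration by parts give
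$$\frac{|\zeta(t_\varepsilon)|}{\varepsilon}\to\Big|v_\kappa+j\omega\int_0^\infty(\gamma_0-v_\kappa)\exp(-j\omega t)\,dt\Big|=|Z(\omega)|>0.$$
This proves the claim.

Property (18) persists for $t\ge t_\varepsilon$. Indeed, by (16)–(17) the ratio $y=N/|\zeta|$ obeys
$$\dot y\le-\lambda y+C\varepsilon^2+Cy\,(\varepsilon y+\varepsilon^2).$$
Taking $K\ge2C/\lambda$, the right side is negative at $y=K\varepsilon^2$ for small $\varepsilon$. Moreover, under (18) the derivative of $|\zeta|$ is $O(\varepsilon^2|\zeta|)$, so $\zeta$ cannot vanish.

*Step 3: Averaging.* From $(j\omega I-A)p=kAw\,(2+\xi^Tp)$ one obtains $2+\xi^Tp=2/(1+kG)$. For $t\ge t_\varepsilon$, equations (14) and (18) therefore give
$$\Delta=\varepsilon\operatorname{Re}(a\zeta)+O(\varepsilon^2|\zeta|),\qquad a=-\frac{2}{1/k+G},$$
and $\dot u=O(\varepsilon^2E)$. Let $b=a\zeta/\bar\zeta$. By (15),
$$\frac{\dot\zeta}{\zeta}=j\omega-\varepsilon^2\beta-\frac{j\omega\varepsilon^2}{2}\,(a+\bar b)+O(\varepsilon^3).$$
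Since $\operatorname{Im}a=2\operatorname{Im}G/|1/k+G|^2$ and $u_\varepsilon=u_0+O(\varepsilon^2)$, it follows that
$$\frac d{dt}\log E=2\varepsilon^2R(E)-\varepsilon^2\omega\operatorname{Im}b+O(\varepsilon^3),\qquad\dot b=2j\omega b+O(\varepsilon^2).$$
The corrected energy $\tilde E=E\exp(-\tfrac12\varepsilon^2\operatorname{Re}b)=E+O(\varepsilon^2)$ thus satisfies
$$\frac d{dt}\log\tilde E=2\varepsilon^2\big(R(E)+O(\varepsilon)\big). \tag{19}$$

Fix $\delta>0$ with $E_*+\delta<E_1$. By (13) and (19), for small $\varepsilon$ and whenever $|\tilde E-E_*|\ge\delta$, the derivative of $\log\tilde E$ has the sign of $E_*-\tilde E$ and is bounded away from zero. Hence $\tilde E$ moves monotonically toward $[E_*-\delta,E_*+\delta]$, enters it in finite time, and stays there. In particular, $E$ never reaches $E_1$.

Finally, $\gamma=u_0(E)+O(\varepsilon)$ for $t\ge t_\varepsilon$. Since $\delta$ is arbitrary, the statement follows. $\square$

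**Remark 3.** The constant $c$ depends on neither $\kappa$ nor $\Gamma$. Once $\kappa v_\kappa>c$, doubling the gain halves the limit speed, and relaxing the constraints leaves it unchanged: all the extra margin goes into the vibration. The stall develops at a rate of order $\varepsilon^2$, so it concerns long maneuvers and light damping. The constraints are never violated.

### C. Only Quadratic Forms Are Immune

As $\omega\to0$,
$$G=\xi^T(I-j\omega A^{-1})^{-1}w=2V(w)+j\omega\,\xi^TA^{-1}w+O(\omega^2).$$
Case b) of Theorem 2 therefore occurs for sufficiently slow and lightly damped modes whenever
$$\nabla V(w)^TA^{-1}w>0. \tag{20}$$
A quadratic Lyapunov function for $A$ is also one for $A^{-1}$, so it never satisfies (20).

To treat the other norms, recall that $y$ is *Birkhoff orthogonal* to $x$ if $\|y+\tau x\|\ge\|y\|$ for all real $\tau$. For a smooth squared norm, this means $\nabla V(y)^Tx=0$. The Birkhoff–James–Day theorem [14] states that, in a real normed space of dimension at least three, this relation is symmetric only if the norm comes from an inner product.

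**Theorem 3.** *Let $V$ be a smooth squared norm on $\mathbb R^n$, $n\ge3$, and let $\Gamma>0$. Consider (11) started from rest.*

*a) If $V$ is quadratic, then for every $(A,w)$ satisfying (10) and every mode $(\omega,\beta,\varepsilon)$, the speed converges to a limit that increases strictly with $\kappa$.*

*b) If $V$ is not quadratic, there is a pair $(A,w)$ satisfying (10) with the following property. For any gains $0<\kappa_1<\kappa_2$ and any $\delta>0$, there is a mode $(\omega,\beta,\varepsilon)$ such that*
$$\limsup_{t\to\infty}\Big|\gamma(t)-\frac{\kappa_1}{\kappa}\,v_{\kappa_1}\Big|<\delta\qquad\text{for both }\kappa=\kappa_1\text{ and }\kappa=\kappa_2.$$

*Proof.*

a) The function $V(e)+|\eta|^2$ is quadratic, so Proposition 1 applies to (11).

b) By [14], there are nonzero $x,y$ with $\nabla V(y)^Tx=0$ and $\nabla V(x)^Ty\ne0$. After scaling $y$ and possibly changing the sign of $x$, one has $\|y\|=1$ and $\nabla V(x)^Ty<0$. Let $h=\frac12\nabla V(y)$, so that $h^Ty=1$ and $h^Tx=0$. Define
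$$w=x+\tau y,\qquad A=-I+\theta\,yh^T,\qquad0<\theta<1,$$
with $\tau>0$ small enough that $\xi^Ty=\nabla V(w)^Ty<0$.

Since $|\nabla V(e)^Te'|\le2\|e\|\|e'\|$ for all $e,e'$, it follows that
$$\nabla V(e)^TAe\le-2(1-\theta)V(e).$$
Thus (10) holds. The plane spanned by $x$ and $y$ is $A$-invariant, so the triple is regular by Proposition 3. Moreover, $A^{-1}=-I-\frac\theta{1-\theta}yh^T$, whence
$$\xi^TA^{-1}w=-2V(w)-\frac{\theta\tau}{1-\theta}\,\xi^Ty.$$
Fix $\theta$ close enough to $1$ that this is positive.

Now choose $\omega>0$ so small that $\operatorname{Re}G>0$ and $\operatorname{Im}G>0$, avoiding the finitely many zeros of $Z$ for the two gains. Set $c=\kappa_1v_{\kappa_1}$ and define $\beta$ by (12). Since $|1/c+G|>|G|$, case b) of Theorem 2 holds. For both gains, $\min\{v_\kappa,c/\kappa\}=c/\kappa$. It remains to take $\varepsilon$ small. $\square$

**Remark 4.** In case b), choose a strict quadratic Lyapunov function $e^TPe\ge V(e)$ for $A$. Using it in place of $V$ shrinks the safe set. Yet for $\varepsilon\le1$ and $\kappa\ge\kappa_1$, Proposition 1 gives a limit speed at least equal to the positive root of $(w^TPw+1)v^2+v/\kappa_1=\Gamma$. This bound does not depend on $\kappa_2$ or $\delta$. The more conservative governor can therefore be faster by an arbitrarily large factor.

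**Remark 5.** The system need not be special. Take any Hurwitz $A$ of order two and any $w$ that is not an eigenvector, and let $y=A^{-1}w$. Let $V_0=e^TPe$ correspond to a matrix $Q\ge0$ with kernel $\mathbb Ry$. Then $P>0$, because $y$ is not an eigenvector, and $\nabla V_0(w)^Ty=-y^TQy=0$.

Choose $U$ even, homogeneous of degree two and smooth away from the origin, vanishing on a conical neighborhood of $\pm y$ and with $\nabla U(w)^Ty>0$. Let $V_1$ be any strict quadratic Lyapunov function. For small $\tau>0$, the function $V_0+\tau U+\tau^2V_1$ is a smooth squared norm satisfying (10) and (20).

## VII. Numerical Example

Consider the double integrator under the PD law $\ddot q=3(g-q)-4\dot q$. In the coordinates
$$e_1=-(q-g)-\dot q/3,\qquad e_2=9(q-g)+10\dot q,$$
it takes the form (5) with
$$A=\begin{bmatrix}-1&0\\3&-3\end{bmatrix},\qquad w=\begin{bmatrix}1\\-2\end{bmatrix}.$$
Two Lyapunov functions are compared, both with $\Gamma=17/2$:

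- **Larger safe set:** $V_4=\frac{\sqrt{17}}2(e_1^4+e_2^4)^{1/2}$. It satisfies (10) because $3e_1e_2^3\le\frac34e_1^4+\frac94e_2^4$.
- **Inscribed ellipsoid:** $V_2=\frac{\sqrt{17}}2(e_1^2+e_2^2)\ge V_4$. It satisfies (10) because $e_1^2-3e_1e_2+3e_2^2$ is positive definite.

For $V_4$ one has $\xi=[1\ \ {-8}]^T$ and
$$G=\frac{51+73j\omega}{(1+j\omega)(3+j\omega)},$$
so $\operatorname{Im}G>0$ exactly when $\omega^2<15/73$. Append a mode with $\omega=1/3$ and $\eta(0)\ne0$. Choose $\beta\approx2.15\cdot10^{-4}$, so that (12) gives $c=1$.

Table I lists the long-run speeds as $\varepsilon\to0$. They are evaluated from Theorem 2 and Proposition 1, not simulated. The larger set is slightly faster at low gain and about ninety times slower at $\kappa=100$.

**Table I.** Long-run speed of the applied reference.

| $\kappa$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| Larger safe set $V_4$ | 0.572 | 0.943 | 0.100 | 0.010 |
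| Inscribed ellipsoid $V_2$ | 0.544 | 0.861 | 0.903 | 0.908 |

## VIII. Conclusions and Future Works

This paper analyzed the speed of the E-RG along a line, with a constant threshold and no feedforward term. For linear systems with a strict quadratic Lyapunov function, a barrier function gives convergence of the speed and two-sided bounds on the travel time. A similar barrier exists for manipulators moving along a cyclic coordinate. For any other smooth squared norm in dimension at least three, a suitable system with a weak resonance makes the speed fall in inverse proportion to the gain. The conservatism of ellipsoidal safe sets thus comes with a guarantee that the other norms do not share.

Future work may address thresholds that vary along the path, explicit bounds on the coupling $\varepsilon$ in Theorem 2, and the nonsmooth margins used by prediction-based governors.
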